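# Mixed integer rounding approximates the mixed 0-1 knapsack hull in polylogarithmically many rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many rounds of mixed integer rounding (split) cuts are needed to match all the facets of a 0-1 knapsack set with one continuous variable? The classical upper bound is the number $n$ of binary variables. We show that, for arbitrary real weights, $\log^{O(1)}(n/\varepsilon)$ rounds imply every facet up to an error of $\varepsilon$ times the largest weight. On some instances $\Omega(\log(1/\varepsilon))$ rounds are necessary.

This is a case of a general convergence theorem. Consider a bounded mixed integer program with $m$ rows, $k$ general integer variables, $n$ variables in all, and integer data of magnitude at most $\Delta$. Its split closures come within distance $\varepsilon$ of the mixed integer hull after a number of rounds polynomial in $m+k$ and $\log(n\Delta/\varepsilon)$. In the pure integer case, the split rank of every rational polytope is polynomial in its encoding length. The exponents are large, and the results concern full closures rather than a separation algorithm.

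**Key words.** mixed 0-1 knapsacks – mixed integer rounding – split rank – rate of convergence

## 1. Introduction

Our starting point is the mixed 0-1 knapsack set

$$Y=\Big\{(y,s)\in\{0,1\}^n\times R_+:\ \sum_{j=1}^n a_jy_j\le b+s\Big\},$$

with $a_j>0$ and $0\le b<\sum_j a_j$.

Marchand and Wolsey [18] obtained several families of facets of $\mathrm{conv}(Y)$, three of them by lifting a two-variable mixed integer rounding (MIR) inequality. They used $Y$ as a relaxation of general mixed rows and of single node flow sets. They later applied MIR directly to aggregated rows [19], and this became standard in solvers. Fukasawa and Goycoolea [14] found experimentally that exact separation over mixed knapsack hulls adds little to MIR cuts. We ask how much MIR can miss in the worst case.

MIR cuts and split cuts define the same closure [11, 20], and we call one application of it a *round*. For mixed 0-1 sets, $n$ rounds give the convex hull [1, 20], and in general they are needed [9]. With general integer variables the process may be infinite [8], although it converges [12, 22]. Bhardwaj and Narayanan [3] give an algorithm whose number of split cuts depends only on the number of integer variables and the objective gap.

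For pure integer polytopes, the split rank is unbounded in dimension three [7], and the Chvátal rank can be exponential in the encoding length [24]. For knapsack maximization, $O(1/\varepsilon)$ levels of the Lasserre hierarchy give relative error $\varepsilon$ [17], but that hierarchy needs linearly many levels to refute some knapsack equations with small coefficients [15]. We know of no earlier worst-case bound on rounds of split cuts that is polylogarithmic in $n/\varepsilon$, and of no polynomial bound on the split rank of general rational polytopes.

Section 2 states the main theorem, for bounded programs with real data. In Section 3 we show that a fractional point can be rounded unless a certain kind of row combination obstructs it. In Section 4 we construct a potential function of logarithmic range whose maximum falls whenever such an obstruction exists, and this proves the theorem. Section 5 applies it to $Y$, to mixed programs with integer data, and to pure integer polytopes. Section 6 gives a lower bound, and Section 7 lists what remains open.

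## 2. Rounds of split cuts

Let

$$P=\{x\in R^n:\ Ax=b,\ 0\le x\le u\},$$

where $A$ is a real matrix with $m\ge1$ rows and $u>0$. Inequality rows can be written in this form with bounded continuous slacks. The variables are of three kinds:

- binary variables $j\in N_B$, with $u_j=1$;
- $k$ general integer variables $j\in N_I$, with $u_j$ an integer;
- continuous variables.

The *box* is the set $\{x:0\le x\le u\}$. We write $\|t\|$ for the distance from a real number $t$ to the nearest integer. Vector norms always carry a subscript.

A *split direction* is an integer vector $\pi$ supported on $N_B\cup N_I$. Set $P^{(0)}=P$ and

$$P^{(t+1)}=\bigcap_{\pi,\pi_0}\mathrm{conv}\{x\in P^{(t)}:\ \pi x\le\pi_0\ \text{ or }\ \pi x\ge\pi_0+1\},$$

where $\pi$ ranges over split directions and $\pi_0$ over the integers. These sets are nested, compact and convex. By definition, for every $x\in P^{(t+1)}$ and every split direction $\pi$ there is a finitely supported random point $X$ with

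$$X\in P^{(t)},\qquad \mathbb EX=x,\qquad |\pi(X-x)|\ge\|\pi x\|. \tag{1}$$

Fix an objective $c\in R^n$ and $0<\varepsilon\le1$. Let $H\ge2$ be an upper bound on $\sum_j|c_j|u_j$, on $\sum_j|A_{ij}|u_j$ for every row $i$, and on $u_j$ for $j\in N_I$. Define

$$v_\varepsilon=\max\{cz:\ 0\le z\le u,\ \ z_j\in Z\ (j\in N_B\cup N_I),\ \ \|Az-b\|_\infty\le\varepsilon\},$$

with $v_\varepsilon=-\infty$ if there is no such $z$.

**Theorem 1.** *Let $d=m+k+1$. For some $r=O\big((d\log(dH/\varepsilon))^{23}\big)$, with an absolute implied constant, every $x\in P^{(r)}$ satisfies $cx\le v_\varepsilon+\varepsilon$. If $v_\varepsilon=-\infty$, then $P^{(r)}$ is empty.*

The numbers of binary and continuous variables enter only through $\log H$.

*Example 1.* Let $n$ be odd and let $Y$ be defined by $2\sum_jy_j\le n+s$. The point $y=(\frac12,\dots,\frac12)$, $s=0$ lies in the linear relaxation and violates the valid inequality $\sum_jy_j\le\frac{n-1}{2}+s$. This inequality is a split cut, with the direction $\pi=(1,\dots,1)$ obtained by halving the row. □

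## 3. Rounding a fractional point

Let $G$ be a real $d\times n$ matrix with columns $G_j$. We look for a point $z$ of the box, binary on $N_B$, such that $Gz$ is close to a target modulo 1.

Let $q\ge2$ and $q_1,\dots,q_d\le q$ be positive integers, and let $L$ be a positive integer with

$$e^L\ge4(1+2dLq)^d. \tag{2}$$

Put

$$\Lambda=\{\lambda\in Z^d:\ |\lambda_i|\le Lq_i\ \text{for all } i\},\qquad T=10^5L^4,\qquad \eta=\frac1{512LT}.$$

By (2), $|\Lambda|\le e^L/4$.

**Definition 1.** For $\lambda\in Z^d$ and $j\in N_B$, the *residual* $\rho_j(\lambda)$ is $\lambda G_j$ minus a nearest integer. For $j\notin N_B$ it is $\lambda G_j$. For $x$ in the box, put $\hat x_j=\min(x_j,u_j-x_j)$. The *length* of $\lambda$ at $x$ is

$$\ell_x(\lambda)=\sum_j\hat x_j\,|\rho_j(\lambda)|.$$

Each function $|\rho_j(\cdot)|$ is even and subadditive, and $|\rho_j(\lambda)|\le|\lambda G_j|$.

We first show that a few subset sums detect every $\lambda$ with a substantial total residual. The counting argument is the standard one for dissociated sets [25]. Write $G(S)=\sum_{j\in S}G_j$, and similarly for other vectors.

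**Proposition 1.** *For every $J\subseteq N_B$ there is a list of fewer than $3L$ subsets of $J$ with the following property. If $\lambda\in\Lambda$ and $\sum_{j\in J}|\rho_j(\lambda)|\ge\frac18$, then $\|\lambda G(S)\|\ge\frac1{100L}$ for some $S$ in the list.*

*Proof.* For each such $\lambda$ there is $S\subseteq J$ with $\|\lambda G(S)\|\ge\frac1{16}$. Indeed, the residuals of one sign have total modulus at least $\frac1{16}$. Either one of them has modulus at least $\frac1{16}$, or some partial sum has modulus in $[\frac1{16},\frac18]$.

Start with the empty list. While some $\lambda^i$ violates the required property, append a set $S_i$ with $\|\lambda^iG(S_i)\|\ge\frac1{16}$. Thus $\|\lambda^lG(S_i)\|<\frac1{100L}$ whenever $l>i$.

Suppose that $3L$ steps are made. The subset sums of $\lambda^1,\dots,\lambda^{3L}$ take at most

$$(1+6L^2q)^d\le(1+2Lq)^{2d}\le e^{2L}<2^{3L}$$

values. So $\sum_l\xi_l\lambda^l=0$ for some nonzero $\xi\in\{0,\pm1\}^{3L}$. If $i$ is the first index with $\xi_i\ne0$, then

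$$\tfrac1{16}\le\|\lambda^iG(S_i)\|\le\sum_{l>i}\|\lambda^lG(S_i)\|<\tfrac3{100},$$

a contradiction. □

The next result plays the role of a lattice transference theorem [2], with losses that do not depend on $n$. Fourier positivity arguments of this type have been used for random matrices in [4, 16].

**Proposition 2.** *Let $x$ lie in the box and let $\beta\in R^d$. Suppose that every $\lambda\in\Lambda$ with $\ell_x(\lambda)\le T$ satisfies*

*i) $|\rho_j(\lambda)|\le\eta$ for all $j\in N_B$ with $0<x_j<1$, and*

*ii) $\|\rho(\lambda)x-\lambda\beta\|\le\frac18$.*

*Then there is $z$ in the box, binary on $N_B$, with $\|(Gz-\beta)_i\|<1/q_i$ for all $i$.*

*Proof. Reduction to binary variables.* Replace each variable $j\notin N_B$ by the expression

$$x_j-\hat x_j+\frac{2\hat x_j}{p}\sum_{l=1}^p y_{jl},$$

where the $y_{jl}$ are new binary variables with current value $\frac12$. Move the constant terms into $\beta$. The expression always lies in $[0,u_j]$. For large $p$, each new column $G'$ has $|\lambda G'|\le\eta$ for all $\lambda\in\Lambda$. The lengths and the quantities in ii) are then unchanged. So we may assume that all variables are binary.

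*A random partition.* Let $M=8T$. Independently for each $j$, place $j$ in at most one of the sets $J_1,\dots,J_M$, choosing each set with probability $2\hat x_j/M$. Put $\tilde x_j=\frac12$ if $j$ is placed, and otherwise let $\tilde x_j$ be the integer nearest to $x_j$. Then $\mathbb E\tilde x=x$. Define

$$W_i(\lambda)=\sum_{j\in J_i}|\rho_j(\lambda)|,\qquad\text{so that}\qquad \mathbb EW_i(\lambda)=\frac{\ell_x(\lambda)}{4T}.$$

Call $\lambda\in\Lambda$ *short* if $\ell_x(\lambda)\le T$, and *long* otherwise. We claim that some outcome has both of the following properties.

(a) Every short $\lambda$ has $|\rho(\lambda)(\tilde x-x)|\le\frac18$, and $W_i(\lambda)\le\frac12$ for all $i$.

(b) Every long $\lambda$ has $W_i(\lambda)\ge\frac18$ for at least $M/24$ indices $i$.

Let $\lambda$ be short. By i), the sums in (a) have independent terms of modulus at most $\eta$. Their variances are at most $\eta T$ and $\eta/4$ respectively, and $\mathbb EW_i\le\frac14$. By Bernstein's inequality, (a) fails for $\lambda$ with probability at most

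$$2e^{-1/(256\eta T)}+Me^{-3/(32\eta)}\le3e^{-2L}.$$

Let $\lambda$ be long, and put $\mu=\mathbb EW_i>\frac14$. Residuals have modulus at most $\frac12$, so $\mathbb EW_i^2\le\mu^2+\mu/2\le3\mu^2$. The Paley–Zygmund inequality gives $\Pr[W_i\ge\frac18]\ge\frac1{12}$. The indicators of these $M$ events are increasing functions of the contents of different bins in an independent placement of balls. Such indicators are negatively associated and obey the Chernoff bounds [13]. So (b) fails for $\lambda$ with probability at most $e^{-M/96}\le e^{-2L}$.

A union bound over $\Lambda$ proves the claim. Fix such an outcome.

*A random 0-1 point.* For each $J_i$, take the list of Proposition 1, add the empty set, and then add the complement in $J_i$ of every entry. Choose $S_i$ uniformly from these at most $6L$ entries, independently for each $i$. Let $z$ be the indicator of $S_i$ on $J_i$, and let $z_j=\tilde x_j$ for unplaced $j$.

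Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\rho=\rho(\lambda)$. Since $z$ is integral,

$$\mathbb E\,\chi(\lambda(Gz-\beta))=\chi(\rho\tilde x-\lambda\beta)\prod_{i=1}^M\phi_i,\qquad \phi_i=\mathbb E\,\chi\big(\rho(S_i)-\tfrac12\rho(J_i)\big). \tag{3}$$

The variable $\rho(S_i)-\frac12\rho(J_i)$ is symmetric about zero and has modulus at most $W_i/2$. If $\lambda$ is short, each $\phi_i$ is therefore real and nonnegative. By (a) and ii), $\|\rho\tilde x-\lambda\beta\|\le\frac14$, so (3) has nonnegative real part.

If $W_i\ge\frac18$, Proposition 1 gives an entry $S$ with $|\chi(\lambda G(S))-1|\ge4/(100L)$. The empty set is also an entry. Hence

$$1-|\phi_i|^2=\mathrm{Var}\,\chi(\lambda G(S_i))\ge\frac1{12L}\Big(\frac4{100L}\Big)^2\ge10^{-4}L^{-3}.$$

By (b), it follows that (3) has modulus at most $e^{-L}$ for every long $\lambda$.

*A test function.* For $t\in R^d$ let

$$K(t)=\prod_{i=1}^d\Big|\frac1{q_i}\sum_{l=0}^{q_i-1}\chi(lt_i)\Big|^{2L}.$$

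The Fourier coefficients of $K$ are nonnegative, are supported on $\Lambda$, and sum to 1. As $K\ge0$, the constant coefficient is the largest, so it is at least $1/|\Lambda|\ge4e^{-L}$. Therefore

$$\mathbb EK(Gz-\beta)\ge4e^{-L}-e^{-L}>4^{-L}.$$

If $\|t_i\|\ge1/q_i$ for some $i$, the corresponding average has modulus at most $\frac12$, and $K(t)\le4^{-L}$. So some outcome $z$ has the required property. □

*Example (continued).* Take $d=1$, $G_j=\frac1{2n}$, $\beta=\frac14$ and $x=(\frac12,\dots,\frac12)$. The multiplier $\lambda=2n$ has length zero and fails ii), because $\lambda\beta=n/2$. The vector $\lambda G$ is the split direction found earlier. □

## 4. A potential function

We return to the setting of Theorem 1. Let $G$ have the following $d$ rows:

- first, the row $c/(8H)$;
- then the $m$ rows of $A/(8H)$;
- finally, the unit vector $e_j$ for each $j\in N_I$.

Put $q=\lceil128H/\varepsilon\rceil$, and choose $L=O(d\log(dH/\varepsilon))$ satisfying (2). Since $d\ge2$ and $q\ge H$, we also have $e^L\ge dLqH$. Let $T$ and $\eta$ be as in Section 3, and set

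$$\theta=2LT,\qquad R=(3600L\theta/\eta)^2=O(L^{22}).$$

### 4.1. The entropy of one variable

For $0\le t\le u_j$ let

$$h_j(t)=t\ln\frac{u_j}{t}+(u_j-t)\ln\frac{u_j}{u_j-t},$$

with $h_j(0)=h_j(u_j)=0$, and write $\hat t=\min(t,u_j-t)$.

**Proposition 3.**

*i) $\hat t\le h_j(t)\le L\hat t+u_je^{-L}$.*

*ii) If $X\in[0,u_j]$ has mean $t$, then $(\mathbb E|X-t|)^2\le2\hat t\,\big(h_j(t)-\mathbb Eh_j(X)\big)$.*

*Proof.* By scaling and symmetry, assume $u_j=1$ and $0<t\le\frac12$. Concavity gives $h_j(t)\ge2t\ln2\ge t$. Also $h_j(t)\le t\ln(e/t)$, and the maximum of $t\ln(e/t)-Lt$ is $e^{-L}$. This proves i).

For ii), write

$$h_j(t)-\mathbb Eh_j(X)=\mathbb E\Big[X\ln\frac Xt\Big]+\mathbb E\Big[(1-X)\ln\frac{1-X}{1-t}\Big].$$

The second term is nonnegative by Jensen's inequality. Pinsker's inequality for the probability density $X/t$ shows that the first is at least $(\mathbb E|X-t|)^2/(2t)$. □

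### 4.2. Weighting the variables

Entropy is a familiar measure of progress for hierarchies of relaxations [23]. The total entropy $\sum_jh_j(x_j)$ can be of order $n$, which is too large here. We weight its terms by means of a partition function, in the spirit of the universal barrier of [21].

For $x$ in the box, define

$$V_x(\lambda)=\frac{\|\lambda\|_1}{dLq}+\frac1\theta\sum_jh_j(x_j)|\rho_j(\lambda)|,\qquad \Phi(x)=\ln\sum_{\lambda\in Z^d}e^{-V_x(\lambda)}.$$

The series converges uniformly, so $\Phi$ is continuous. Let $\nu_x$ be the probability distribution on $Z^d$ proportional to $e^{-V_x}$, and put

$$\sigma_j(x)=\sum_\lambda\nu_x(\lambda)|\rho_j(\lambda)|.$$

**Proposition 4.** *Let $x,x'$ lie in the box, and write $\sigma_j=\sigma_j(x)$.*

*i) $0\le\Phi(x)\le L$.*

*ii) $\Phi(x')-\Phi(x)\ge\frac1\theta\sum_j\sigma_j\big(h_j(x_j)-h_j(x'_j)\big)$.*

*iii) $\sum_j\sigma_j\hat x_j\le L\theta$.*

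*iv) If $\lambda\in Z^d$, $\|\lambda\|_\infty\le Lq$ and $\ell_x(\lambda)\le T+1$, then $|\rho_j(\lambda)|\le9\sigma_j$ for all $j$.*

*Proof.* i) The term $\lambda=0$ equals 1, and the whole series is at most $(1+2dLq)^d\le e^L$.

ii) The left side equals $\ln\mathbb E_{\nu_x}\exp(V_x-V_{x'})$. Apply Jensen's inequality.

iii) Take $x'=0$ in ii), and use i) and Proposition 3 i).

iv) Every row of $G$ has $\sum_j|G_{ij}|u_j\le H$. Hence $\sum_ju_j|\rho_j(\lambda)|\le dLqH\le e^L$, and Proposition 3 i) gives

$$V_x(\lambda)\le1+\frac{L(T+1)+1}{\theta}\le2.$$

Since $V_x$ is subadditive, $\nu_x(\omega-\lambda)\le e^2\nu_x(\omega)$ for every $\omega\in Z^d$. Average the inequality $|\rho_j(\lambda)|\le|\rho_j(\omega+\lambda)|+|\rho_j(\omega)|$ over $\omega$ drawn from $\nu_x$. This gives $|\rho_j(\lambda)|\le(e^2+1)\sigma_j\le9\sigma_j$. □

### 4.3. Halving the gap

Let $v=\max(v_\varepsilon,-H-2)$.

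**Proposition 5.** *Let $\varepsilon\le g\le3H$. If $cx\le v+g$ on $P^{(t_0)}$, then $cx\le v+g/2$ on $P^{(t_0+R)}$.*

*Proof.* Suppose not. We find a round in which the potential makes little progress, and then round a maximizer of the potential to a point that contradicts the definition of $v_\varepsilon$.

*A round with little progress.* Put

$$w(x)=\frac{cx-v}{g},\qquad F(x)=\big(w(x)^+\big)^2+\frac{\Phi(x)}{8L},\qquad F_t=\max_{P^{(t)}}F.$$

For $t_0\le t\le t_0+R$, the numbers $F_t$ are nonincreasing and lie in $(\frac14,\frac98]$. Choose $t$ with $t_0\le t<t_0+R$ and $F_t-F_{t+1}\le1/R$. Let $x$ maximize $F$ on $P^{(t+1)}$, and write $\sigma_j=\sigma_j(x)$. As $(w(x)^+)^2>\frac18$, we have

$$cx>v+g/4. \tag{4}$$

Let $X\in P^{(t)}$ be any finitely supported random point with mean $x$. Then $\mathbb EF(X)-F(x)\le1/R$. For $w\ge0$ and every real $w'$,

$$(w'^+)^2\ge w^2+2w(w'-w)+\big((w'-w)^+\big)^2.$$

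Together with Proposition 4 ii), this yields

$$\mathbb E\big[((w(X)-w(x))^+)^2\big]+\frac1{8L\theta}\sum_j\sigma_j\big(h_j(x_j)-\mathbb Eh_j(X_j)\big)\le\frac1R.$$

All terms on the left are nonnegative. Since $w(X)-w(x)$ has mean zero, the first term gives

$$\mathbb E|w(X)-w(x)|\le2/\sqrt R. \tag{5}$$

For the second, use Proposition 3 ii), the Cauchy–Schwarz inequality and Proposition 4 iii):

$$\sum_j\sigma_j\,\mathbb E|X_j-x_j|\le\sqrt{2L\theta\cdot\frac{8L\theta}R}=\frac\eta{900}. \tag{6}$$

*Binary variables with large $\sigma_j$ are nearly integral.* Let $Q=\{j\in N_B:\sigma_j>\eta/9\}$. For $S\subseteq Q$, apply (1) and (6) with $\pi$ the indicator of $S$. This gives $\|x(S)\|\le\frac1{100}$. In particular $\hat x_j\le\frac1{100}$ for $j\in Q$.

Now add the values $x_j\le\frac12$, $j\in Q$, one at a time. Each step is at most $\frac1{100}$, and each partial sum is within $\frac1{100}$ of an integer. So the total is at most $\frac1{100}$. The same argument applies to the values $1-x_j$ with $x_j>\frac12$. Thus

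$$\sum_{j\in Q}\hat x_j\le\tfrac1{50}. \tag{7}$$

Let $\bar x$ be $x$ with its coordinates in $Q$ rounded to the nearest integer.

*Proposition 2 applies to $\bar x$.* Take $q_1=\lceil128H/g\rceil$, and $q_i=q$ for $i>1$. Let $\beta_i=(Gx)_i$ for $i\le m+1$, and $\beta_i=0$ for the last $k$ rows.

Consider $\lambda\in\Lambda$ with $\ell_{\bar x}(\lambda)\le T$, and write $\rho=\rho(\lambda)$. By (7), $\ell_x(\lambda)\le T+1$. Proposition 4 iv) gives $|\rho_j|\le9\sigma_j$ for all $j$. Hence $|\rho_j|\le\eta$ for $j\in N_B\setminus Q$, which is condition i).

For condition ii), let $\pi$ be $\rho$ minus the combination of the first $m+1$ rows of $G$ with multipliers $\lambda_1,\dots,\lambda_{m+1}$. Then $\pi$ is a split direction, because:

- for $j\in N_B$, $\pi_j$ is minus an integer nearest to $\lambda G_j$;
- for $j\in N_I$, $\pi_j$ is the multiplier of the row $e_j$;
- for a continuous variable, $\pi_j=0$.

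Also $\pi x=\rho x-\lambda\beta$. Take $X$ as in (1). Since $AX=Ax$,

$$\pi(X-x)=\rho(X-x)-\frac{\lambda_1g}{8H}\big(w(X)-w(x)\big).$$

Here $|\lambda_1|g/(8H)\le Lq_1g/(8H)\le17L$. So (1), (5) and (6) give

$$\|\rho x-\lambda\beta\|\le\frac\eta{100}+\frac{34L}{\sqrt R}\le\frac1{50}.$$

By (7), $|\rho(\bar x-x)|\le\frac1{100}$, and condition ii) follows.

*The contradiction.* Let $z$ be the point given by Proposition 2. For $i\le m+1$ we have $|(G(z-x))_i|\le\frac18$, so in these rows closeness modulo 1 is ordinary closeness. Hence

$$|c(z-x)|\le g/16,\qquad\|Az-b\|_\infty\le\varepsilon/16,\qquad\|z_j\|\le\frac{\varepsilon}{128H}\quad(j\in N_I).$$

Round the coordinates in $N_I$ to the nearest integers. The point stays in the box. Since $u_j\ge1$ on $N_I$, each row of $Az$ and the value $cz$ change by at most $\varepsilon/128$.

The resulting point is admissible in the definition of $v_\varepsilon$. By (4), its objective value exceeds $v\ge v_\varepsilon$, a contradiction. □

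*Proof of Theorem 1.* On $P$ we have $cx\le H\le v+3H$. Start with $g=3H$ and apply Proposition 5 until $g<\varepsilon$. This takes $O(R\log(H/\varepsilon))=O(L^{23})$ rounds and gives $cx\le v+\varepsilon$.

If $v_\varepsilon$ is finite, then $v_\varepsilon\ge-H$ and $v=v_\varepsilon$. Otherwise $v+\varepsilon<-H$, and no point of the box satisfies the inequality. □

## 5. The mixed knapsack set and other models

In $Y$, the continuous variable absorbs a small violation of the row. No assumption on the bit size of the data is therefore needed.

**Proposition 6.** *Let $P$ be the linear relaxation of $Y$, let $a_{\max}=\max_ja_j$, and let $0<\varepsilon\le\frac12$. For some $r=O(\log^{23}(n/\varepsilon))$, every $(y,s)\in P^{(r)}$ satisfies*

$$(y,\ s+\varepsilon a_{\max})\in\mathrm{conv}(Y).$$

*Proof.* Scale so that $a_{\max}=1$, and let $\bar P=P\cap\{s\le n\}$. Each $\bar P^{(t)}$ is convex and contains $[0,1]^n\times\{n\}$, so it is closed under increasing $s$ up to $n$.

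We claim that $(y,s)\in P^{(t)}$ implies $(y,\min(s,n))\in\bar P^{(t)}$. For the induction step, take the convex combination representing $(y,s)$ for a given split. Truncate the last coordinates of its points at $n$, and then raise them, up to $n$, until their mean is $\min(s,n)$. This proves the claim, and it suffices to treat $\bar P$.

Apart from the bounds on $y$, every facet of $\mathrm{conv}(Y)$ has the form $\gamma y\le\gamma_0+s$. Such a facet contains a point of $Y$ with $y_j=0$ and one with $y_j=1$. Changing $y_j$ at these two points shows that $0\le\gamma_j\le a_j$.

Apply Theorem 1 to the row $ay-s+s'=b$, with $0\le s\le n$ and $0\le s'\le2n$. Take the objective $\gamma y-s$, the bound $H=4n$ and the tolerance $\varepsilon/2$. A point admissible for $v_{\varepsilon/2}$ has $(y,s+\varepsilon/2)\in Y$, so $v_{\varepsilon/2}\le\gamma_0+\varepsilon/2$. Thus $\gamma y\le\gamma_0+s+\varepsilon$ on $\bar P^{(r)}$, with the same $r$ for all facets. □

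Now consider any mixed 0-1 program with $n$ binary variables and any number of rows. Suppose that $s(x)$ is an affine function such that $s(x)\ge0$ and $ay\le b+s(x)$ hold on its linear relaxation, possibly after complementing some binary variables. The relaxations built in [18] by bound substitution are of this kind.

The map $x\mapsto(y,s(x))$ sends each split closure of the program into the corresponding closure for $Y$. So the same $O(\log^{23}(n/\varepsilon))$ rounds imply all facets of all such relaxations simultaneously, each up to $\varepsilon$ times its own $a_{\max}$.

With integer data, the tolerance on the rows can be removed in general.

**Proposition 7.** *Let $P$ be as in Section 2, with $A,b,u$ integral and the entries of $A$ and $u$ at most $\Delta\ge2$ in absolute value. Let $P_I$ be its mixed integer hull, and let $0<\varepsilon\le1$. For some $r$ polynomial in $m+k$ and $\log(n\Delta/\varepsilon)$, every point of $P^{(r)}$ is within $\ell_\infty$-distance $\varepsilon$ of $P_I$. If $P_I$ is empty, so is $P^{(r)}$.*

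*Proof.* All subdeterminants of $A$ are at most $\Gamma=m!\,\Delta^m$ in absolute value. Put $\varepsilon'=\varepsilon/(2nm\Gamma)$, and let $z$ be admissible for $v_{\varepsilon'}$.

Fix the integer coordinates of $z$ and minimize $\|Ax-b\|_1$ over the continuous ones, within their bounds. This linear program has a basic optimal solution, so its value is either zero or at least $1/\Gamma$. The value is at most $m\varepsilon'<1/\Gamma$, and hence it is zero.

We use the following sensitivity theorem [24, Theorem 10.5]. Suppose that two feasible systems in at most $n$ variables share an integer matrix with subdeterminants at most $\Gamma$, and that their right-hand sides differ by at most $\varepsilon'$. Then each solution of one is within $\ell_\infty$-distance $n\Gamma\varepsilon'$ of a solution of the other. So $z$ is within $n\Gamma\varepsilon'$ of $P_I$.

Apply Theorem 1 with tolerance $\varepsilon'$ and $H=n\Delta^2$. For every $c$ with $\|c\|_1\le1$,

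$$\max_{P^{(r)}}cx\le\max_{P_I}cx+(n\Gamma+1)\varepsilon'\le\max_{P_I}cx+\varepsilon.$$

The distance bound follows by separation. If $P_I$ is empty, then $v_{\varepsilon'}=-\infty$. □

The case $m=1$, $k=0$ covers a mixed 0-1 row with integer data and any number of bounded continuous variables. For pure integer programs we obtain exact statements.

**Proposition 8.**

*i) Let $P=\{y\in[0,1]^n:Ay\le b\}$ have $m$ rows, with $A,b$ integral and $|A_{ij}|\le\Delta$, where $\Delta\ge2$. Let $cy\le c_0$ be valid for $P\cap Z^n$, with $c$ integral and $|c_j|\le\Delta$. Then this inequality holds on $P^{(r)}$ for some $r=O\big((m\log(mn\Delta))^{23}\big)$.*

*ii) Let $P=\{x:Ax\le b\}$ be a rational polytope in which all variables are integer. Then $P^{(r)}=\mathrm{conv}(P\cap Z^n)$ for some $r$ bounded by a fixed polynomial in the encoding length of $(A,b)$.*

*Proof.* i) We may assume $|b_i|\le n\Delta$, since otherwise row $i$ is redundant or $P$ is empty. Add continuous slacks bounded by $2n\Delta$. This does not alter the closures in the original variables. Apply Theorem 1 with $H=3n\Delta$ and $\varepsilon=\frac12$.

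By integrality, an admissible point satisfies $Ay\le b$. So either $P^{(r)}$ is empty, or $v_{1/2}$ is an integer not exceeding $c_0$ and $cy\le v_{1/2}+\frac12$ on $P^{(r)}$. In the second case one more split, in direction $c$, gives $cy\le v_{1/2}$.

ii) Make the data integral, and translate $P$ by an integer vector into a box with bounds of polynomial encoding length. If the integer hull is nonempty, it is described by integer inequalities, each of polynomial encoding length [24, Chapter 17]. For each of them, repeat the argument of i) with $k=n$. Both $d$ and $\log H$ are polynomially bounded. If the hull is empty, take $c=0$. □

## 6. A lower bound

The number of rounds in Proposition 6 cannot be $o(\log(n/\varepsilon))$ in general. We use the usual method of following points that survive each round [6, 10].

**Proposition 9.** *There is $\alpha>0$ such that, for all large $n$, some set $Y$ with $a\in[1,2]^n$ has the following property. If $P$ is its linear relaxation, then some $(y,s)\in P^{(\lfloor\alpha n\rfloor)}$ satisfies $(y,s+4^{-n-1})\notin\mathrm{conv}(Y)$.*

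*Proof.* Put $\delta=5^{-n}$, $\kappa=10^{-6}$ and $p=2/\kappa$. Draw $a$ uniformly from $[1,2]^n$ and let $b=\frac12\sum_ja_j$. With probability tending to 1, both of the following hold.

(a) $|ay-b|\ge4^{-n}$ for all $y\in\{0,1\}^n$.

(b) If $\frac14\le|\lambda|\le1/\delta$, then fewer than $n/4$ indices have $\|\lambda a_j\|\le2\kappa$.

Indeed, (a) fails with probability at most $2^n\cdot4\cdot4^{-n}$. For (b), it suffices to consider positive $\lambda$ on a grid of spacing $\kappa$, with $4\kappa$ in place of $2\kappa$. For fixed $\lambda\ge\frac14$ we have $\Pr[\|\lambda a_j\|\le4\kappa]\le40\kappa$. So the failure probability is at most $(5^n/\kappa)\,2^n(40\kappa)^{n/4}$, which tends to zero.

Fix such an $a$, and let $r=\lfloor n/(4p+8)\rfloor$. Let $\mathcal S_t$ consist of the points $y\in[0,1]^n$ with $|ay-b|\le t\delta$ and with at most $(2p+4)t$ coordinates different from $\frac12$.

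We claim that if $t<r$, $y\in\mathcal S_t$ and $\pi_0<\pi y<\pi_0+1$, then $y$ is a convex combination of points of $\mathcal S_{t+1}$ outside this open strip. Call $j$ *free* if $y_j=\frac12$. There are at least $n/2$ free indices. Let $\lambda=\pi_i/a_i$ be a median of the ratios $\pi_j/a_j$ over the free indices. There are three cases.

1. If $|\lambda|\ge1/\delta$, use the two points $y\pm(\delta/a_i)e_i$.

2. Suppose that $p$ free ratios exceed $\lambda+\kappa$. Put $\zeta_j=1/(2a_j)$ on these $p$ indices, $\zeta_j=-1/(2a_j)$ on $p$ free indices with ratio at most $\lambda$, and $\zeta_j=0$ elsewhere. Then $a\zeta=0$ and $\pi\zeta\ge1$, so we can use $y\pm\zeta$. The case of $p$ free ratios below $\lambda-\kappa$ is symmetric.

3. Otherwise all but at most $2p$ free indices satisfy $|\pi_j-\lambda a_j|\le2\kappa$. By (b), $|\lambda|<\frac14$, so $\pi_j=0$ on these indices. Write the remaining coordinates of $y$ as a convex combination of 0-1 vectors, each changing $ay$ by at most 2. This is possible because a vertex of a hyperplane section of the cube has at most one fractional coordinate. Cancel each change in equal parts on four fixed free coordinates with $\pi_j=0$. The resulting points lie in $\mathcal S_{t+1}$, have mean $y$, and give $\pi$ an integer value.

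This proves the claim. As $\mathcal S_r\times\{n\delta\}\subseteq P$, backward induction gives $\mathcal S_t\times\{n\delta\}\subseteq P^{(r-t)}$. In particular the point $y=(\frac12,\dots,\frac12)$, $s=n\delta$ lies in $P^{(r)}$.

By (a), the inequality $2s-(ay-b)\ge4^{-n}$ is valid for $Y$. At this $y$ it requires $s\ge4^{-n}/2$, which exceeds $n\delta+4^{-n-1}$ for large $n$. □

## 7. Comments

The facets of $\mathrm{conv}(Y)$ may depend in a complicated way on the lifting order. Nevertheless, polylogarithmically many rounds of MIR imply all of them to any inverse polynomial accuracy. The proof uses only two kinds of split direction: rounded combinations of the rows, the objective and the general integer variables, and sums of binary variables.

The result is qualitative. We have not tried to reduce the exponent 23, and at practical sizes the bound is weaker than $n$. Separation over the split closure is NP-hard [5], so no efficient algorithm follows. The true exponent for $Y$ lies between 1 and 23.

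Three extensions are not proved here. First, a knapsack with small weights can have facets with large coefficients, and Proposition 8 i) does not give these exactly in polylogarithmically many rounds. Second, variable bounds and GUB constraints count as rows in Theorem 1. For the single node flow set, the polylogarithmic bound therefore covers its mixed knapsack relaxations but not its full hull. Third, Proposition 8 ii) is restricted to bounded polyhedra.
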